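# A Short Proof of the Central Limit Theorem for Empirical Distributions in Biased Sampling Models

Claude

*Autonomous unpublished manuscript*

Gill and Wellner (1986) proved a central limit theorem, uniform over a class of functions, for Vardi's estimator $\mathbb G_n$ of a distribution $G$ observed through $s$ biased samples. The essential hypotheses are that the overlap graph of the samples is connected, that the sampling fractions have positive limits, and that the class contains $1$ and, once suitably weighted, has a square integrable envelope and obeys the uniform central limit theorem.

We give a short proof under these hypotheses. It rests on an exact identity: the error $\mathbb G_n(h)-G(h)$ equals the centred empirical mean of the influence function, computed at the true $G$ but with perturbed sampling fractions. No preliminary limit law or rate of convergence for the normalizing constants is needed, and the limiting covariance follows in one line.

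*AMS Subject Classifications:* Primary 62G05, 60F17. Secondary 62G20, 62G30.

*Key Words and Phrases:* Biased sampling, Vardi's estimator, influence function, empirical process.

## 1. Introduction: the model, the estimator, and earlier proofs.

Consider a probability measure $G$ on $(\mathbf X,\mathbf B)$ and a vector $w=(w_1,\dots,w_s)^T$ of known non-negative functions. We write $G(h)=\int h\,dG$, assume $0<W_i\equiv G(w_i)<\infty$, and set

$$\tilde w_i\equiv w_i/W_i,\qquad dF_i\equiv\tilde w_i\,dG. \tag{1.1}$$

The data are independent pairs $(X_j,I_j)$, $j=1,\dots,n$, where $X_j$ has law $F_i$ given $I_j=i$. Let $\lambda_{ni}$ be the fraction of labels equal to $i$.

In the *$s$-sample model* the labels are not random, sample $i$ is an initial segment of an iid sequence, and $\lambda_{ni}\to\lambda_i>0$ at an arbitrary rate. In the *iid model* the pairs are iid and $P(I_j=i)=\lambda_i>0$. We treat the two models together, taking $n$ so large that every $\lambda_{ni}>0$. Let $\mathbb F_n$ be the empirical measure of the $X_j$, and put

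$$F_n\equiv\sum_i\lambda_{ni}F_i,\qquad F\equiv\sum_i\lambda_iF_i .$$

As in Gill and Wellner (1986), we replace $\mathbf X$ by $\{\sum_iw_i>0\}$ and $G$ by its conditional law on this set, since the data say nothing about the rest. The graph $M^*$ on $\{1,\dots,s\}$ joins $i$ and $j$ when $G(w_iw_j)>0$. **We assume throughout that $M^*$ is connected.**

Vardi's (1985) nonparametric maximum likelihood estimator is the probability measure $\mathbb G_n$ solving

$$d\mathbb F_n=\Big(\sum_i\lambda_{ni}\frac{w_i}{\mathbb W_{ni}}\Big)d\mathbb G_n,\qquad \mathbb W_{ni}\equiv\mathbb G_n(w_i)\in(0,\infty). \tag{1.2}$$

This is a restatement of the system (1.20) of Gill and Wellner (1986), and it is the only property of the estimator that we use. When (1.2) has no solution, $\mathbb G_n$ may be defined arbitrarily.

It will be useful to let the sampling fractions vary. For $a\in(0,\infty)^s$ define functions on $\mathbf X$ by

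$$r_a\equiv\frac1{a^T\tilde w},\qquad p_i(a)\equiv a_i\tilde w_i\,r_a . \tag{1.3}$$

At each point $p(a)$ is a probability vector, so $r_a\tilde w_i\le1/a_i$. Here and below, *the argument $a$ is omitted when $a=\lambda$*. Thus $dG=r\,dF$ and $F(p)=\lambda$. If $a=tb$ is the coordinatewise product of two positive vectors, then

$$r_a=\frac{r_b}{t^Tp(b)},\qquad p_i(a)=\frac{t_ip_i(b)}{t^Tp(b)}. \tag{1.4}$$

In particular $\|r_a/r-1\|_\infty\to0$ as $a\to\lambda$. In terms of the *perturbed fractions* $\hat a_i\equiv\lambda_{ni}W_i/\mathbb W_{ni}$, which need not sum to one, (1.2) reads

$$d\mathbb F_n=(\hat a^T\tilde w)\,d\mathbb G_n,\qquad \lambda_{ni}=\hat a_i\,\mathbb G_n(\tilde w_i). \tag{1.5}$$

Our subject is the main result of Gill and Wellner (1986), their theorem 4.2, on the convergence of $\sqrt n(\mathbb G_n-G)$ to a Gaussian process. Their proof has four stages:

1. consistency of the normalizing constants, by $M$-matrices and degree theory;
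2. a limit law for $\sqrt n(\mathbb W_n-W)$, by expanding the likelihood equations;
3. a second expansion, of the ratio defining $\mathbb G_n$, with a uniform law of large numbers for its derivative;
4. a covariance calculation with generalized inverses.

Gill, Vardi, and Wellner (1988) replaced the degree theory by convexity, and Pollard (1990, section 14) reworked the argument around the minimization of a convex criterion. These proofs also linearize the normalizing constants first and then substitute into $\mathbb G_n$. Li, Van Koten, Dinner, and Thiede (2022) use a Taylor expansion to treat finitely many functions and Markov chain data. For finite sample bounds see Clémençon and Laforgue (2022) and, for the normalizing constants, Micaletto (2026).

We keep the first stage, which section 2 derives from one algebraic inequality. The other three are replaced by the identity of section 3. It then remains, in section 4, to change $\hat a$ to $\lambda$ in that identity. Apart from basic limit theory, the only results this needs are three textbook inequalities for independent random variables. Section 5 gives two examples.

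The idea of deducing the limit theory of a nonparametric maximum likelihood estimator from an exact identity is due to van der Laan (1995), who developed it for missing data and biased sampling models. There the influence function is evaluated at the estimator, and a Donsker condition is imposed on the resulting family. The version below keeps $G$ at its true value and moves only the $s$ sampling fractions. We have not seen this version elsewhere.

All functions on $\mathbf X$ are real valued and measurable. The observations are coordinates on a product space, and outer probabilities and expectations are used where necessary, as in van der Vaart and Wellner (1996).

## 2. Consistency of the perturbed fractions.

**PROPOSITION 2.1.** *Suppose that $M^*$ is connected. With probability one, (1.2) has exactly one solution for all large $n$, and $\hat a\to\lambda$.*

**REMARK 2.1.** Uniform consistency follows as in Gill and Wellner (1986). If $|h|\le h_e$, then

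$$|\mathbb G_n(h)-G(h)|\le\|r_{\hat a}/r-1\|_\infty\,\mathbb F_n(rh_e)+|(\mathbb F_n-F)(rh)|.$$

Hence $\sup_{h\in\mathcal H}|\mathbb G_n(h)-G(h)|\to_{a.s.}0$ whenever $\mathcal H$ has a $G$-integrable envelope and $\{rh:h\in\mathcal H\}$ is a Glivenko-Cantelli class for each $F_i$.

The proof uses the familiar formula for the variance of $t\in R^s$ under a probability vector $q$:

$$\sum_iq_it_i^2-\Big(\sum_iq_it_i\Big)^2=\sum_{i<j}q_iq_j(t_i-t_j)^2. \tag{2.1}$$

**LEMMA 2.1.** *If $b\in(0,\infty)^s$ and $t\in(0,1]^s$, then*

$$\sum_{i<j}\mathbb F_n\big(p_i(b)p_j(b)\big)(t_i-t_j)^2\le t^T\,\mathbb F_n\big(p(tb)-p(b)\big). \tag{2.2}$$

PROOF. By (1.4), $t^T(p(tb)-p(b))$ is the variance (2.1) with $q=p(b)$, divided by $t^Tp(b)\le1$. Integrate with respect to $\mathbb F_n$. □

PROOF OF PROPOSITION 2.1. By (1.5), the solutions of (1.2) are the measures $r_a\,d\mathbb F_n$ for which

$$\mathbb F_n(p(a))=\lambda_n,\qquad\mathbb F_n(r_a)=1, \tag{a}$$

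and then $\hat a=a$. The first equation is unaffected by rescaling $a$, and the second fixes the scale.

By the strong law we may suppose that $\lambda_n\to\lambda$, $\mathbb F_n(p)\to\lambda$, $\mathbb F_n(r)\to1$, and $\mathbb F_n(p_ip_j)\to F(p_ip_j)$. The last limit is positive on the edges of $M^*$. Suppose that vectors $t=t^{(n)}\in(0,1]^s$ satisfy

$$t^T\{\mathbb F_n(p(t\lambda))-\lambda_n\}\le0. \tag{b}$$

For $b=\lambda$ the right side of (2.2) is then at most $t^T(\lambda_n-\mathbb F_n(p))\to0$. Since $M^*$ is connected,

$$\max_it_i-\min_it_i\to0. \tag{c}$$

*Existence.* We use the criterion function from the convexity proofs cited above,

$$D_n(t)\equiv\mathbb F_n(\log t^Tp)-\sum_i\lambda_{ni}\log t_i .$$

It is scale invariant, and the numbers $t_i\,\partial_iD_n(t)=\mathbb F_n(p_i(t\lambda))-\lambda_{ni}$ sum to zero. Let $t$ minimize $D_n$ on the cube $[\frac12,1]^s$. Then $(t_i-\frac34)\,t_i\,\partial_iD_n(t)\le0$ for each $i$, and summing gives (b). By (c), $\max t_i<2\min t_i$ for large $n$. Some multiple of $t$ is therefore a minimizer interior to the cube. The gradient vanishes there, so a multiple of $t\lambda$ solves (a).

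*Uniqueness.* For large $n$ we have $\mathbb F_n(p_ip_j)>0$ on every edge, and hence $\mathbb F_n(p_i(b)p_j(b))>0$ on every edge for all $b$. If $a$ and $b$ both solve (a), choose $t\in(0,1]^s$ with $tb$ proportional to $a$. The right side of (2.2) vanishes, so $t$ is constant. The second equation in (a) gives $a=b$.

*Convergence.* Write $\hat a=\kappa\,t\lambda$ with $\kappa>0$ and $\max t_i=1$. Equality holds in (b), so every $t_i\to1$ by (c). By (a) and (1.4), $\kappa=\mathbb F_n(r/t^Tp)\to1$. □

The argument is deterministic once finitely many averages are near their limits. Its conclusions therefore also hold in outer probability.

## 3. An exact identity for $\mathbb G_n-G$.

For $a\in(0,\infty)^s$ let $A\equiv\operatorname{diag}(a)$ and

$$M_a\equiv A^{-1}-G(r_a\tilde w\tilde w^T). \tag{3.1}$$

Let $M_a^-$ be the inverse of the leading $(s-1)\times(s-1)$ block of $M_a$, bordered by zeros, with $M_a^-=0$ if $s=1$. Lemma 3.1 shows that this inverse exists. For $G$-integrable $h$ put $h_0\equiv h-G(h)$ and

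$$c_a(h)\equiv M_a^-G(r_a\tilde wh),\qquad V_ah\equiv r_a\{h+\tilde w^Tc_a(h)\}. \tag{3.2}$$

Since $r_a\tilde w$ is bounded, these integrals are finite and $V_ah$ is integrable under each $F_i$. At $a=\lambda$ we recover the matrix $M$ and the operator $\tilde V$ of Gill and Wellner (1986).

**THEOREM 3.1. (EXACT IDENTITY).** *Suppose that $M^*$ is connected, that all $\lambda_{ni}>0$, and that $\mathbb G_n$ solves (1.2). Then for every $G$-integrable $h$,*

$$\mathbb G_n(h)-G(h)=(\mathbb F_n-F_n)(V_{\hat a}h_0). \tag{3.3}$$

The vector $\hat a$ is held fixed in all the integrations on the right. For the proof define, for $F$-integrable $f$,

$$U_af\equiv\sum_ia_i\tilde w_i\{f-F_i(f)\}=f/r_a-\tilde w^TA\,G(\tilde wf). \tag{3.4}$$

At $a=\lambda$ this is the information operator, which Gill and Wellner (1986, section 3) invert to obtain their lower bound. The next lemma checks their formula for general $a$.

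**LEMMA 3.1.** *If $M^*$ is connected, then $M_a$ has null space spanned by $a$, its leading block is invertible, and $U_aV_ah=h$ pointwise whenever $G(h)=0$.*

PROOF. We have $M_aa=\mathbf 1-G(\tilde w)=0$. Take $q=p(a)$ in (2.1) and integrate with respect to $r_a^{-1}dG$. This gives the graph Laplacian form

$$(At)^TM_a(At)=\sum_{i<j}a_ia_j\,G(r_a\tilde w_i\tilde w_j)(t_i-t_j)^2,$$

which is positive unless $t$ is constant. The first two assertions follow.

Now let $b\equiv G(r_a\tilde wh)$ and $c\equiv M_a^-b$. The first $s-1$ coordinates of $M_ac-b$ vanish by construction. So does the last, because $a^T(M_ac-b)=-G(h)=0$. Therefore

$$G(\tilde w\,V_ah)=b+(A^{-1}-M_a)c=A^{-1}c,$$

and (3.4) gives $U_aV_ah=h+\tilde w^Tc-\tilde w^Tc=h$. □

PROOF OF THEOREM 3.1. The two equations in (1.5) give, respectively,

$$\mathbb F_n(f)=\sum_i\hat a_i\,\mathbb G_n(\tilde w_if),\qquad F_n(f)=\sum_i\hat a_i\,\mathbb G_n(\tilde w_i)F_i(f).$$

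Subtracting,

$$(\mathbb F_n-F_n)(f)=\mathbb G_n(U_{\hat a}f). \tag{3.5}$$

Take $f=V_{\hat a}h_0$ and apply lemma 3.1. □

**REMARK 3.1.** The choice of generalized inverse is immaterial. If $M_aNM_a=M_a$, then $Nb$ also solves $M_ac=b$ in the proof of the lemma, so it differs from $M_a^-b$ by a multiple of $a$. This changes $V_ah_0$ by a constant, which affects neither (3.3) nor the results below.

## 4. Asymptotic normality of $\mathbb G_n$.

Set $\mathbb Z_n\equiv\sqrt n(\mathbb G_n-G)$ and

$$\mathbb X_n(f)\equiv\sqrt n(\mathbb F_n-F_n)(f)=\frac1{\sqrt n}\sum_{j=1}^n\{f(X_j)-F_{I_j}(f)\}. \tag{4.1}$$

In either model, the ordinary central limit theorem shows that the finite dimensional laws of $\mathbb X_n$ on $L_2(F)$ converge to those of a mean zero Gaussian process $\mathbb X$ with

$$\operatorname{Cov}(\mathbb X(f),\mathbb X(g))=\sum_i\lambda_iF_i\big(\{f-F_i(f)\}g\big)=G(g\,Uf). \tag{4.2}$$

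We write $\|\cdot\|_{\mathcal F}$ for the supremum norm over a class $\mathcal F$.

**THEOREM 4.1. (CLT FOR $\mathbb Z_n$).** *In either model, suppose that $M^*$ is connected. Let $\mathcal H$ be a class of functions containing $1$, with an envelope $h_e$ such that $G(h_e^2r)<\infty$. Put $\mathcal F\equiv\{rh:h\in\mathcal H\}$ and $\mathcal F'\equiv\mathcal F\cup\{r\tilde w_1,\dots,r\tilde w_s\}$.*

*(i) If $\|\mathbb X_n\|_{\mathcal F}=O_p(1)$, then*

$$\sup_{h\in\mathcal H}|\mathbb Z_n(h)-\mathbb X_n(Vh_0)|\to_p0. \tag{4.3}$$

*(ii) If $\mathbb X_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight version of $\mathbb X$, then $\mathbb Z_n$ converges weakly in $\ell^\infty(\mathcal H)$ to the mean zero Gaussian process $\mathbb Z(h)\equiv\mathbb X(Vh_0)$, and*

$$\operatorname{Cov}(\mathbb Z(h),\mathbb Z(k))=G(h_0Vk_0)=G(rh_0k_0)+G(rh_0\tilde w^T)M^-G(rk_0\tilde w). \tag{4.4}$$

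*(iii) If tight versions $\mathbb X^{(n)}$ of $\mathbb X$ are constructed so that $\|\mathbb X_n-\mathbb X^{(n)}\|_{\mathcal F'}\to_p0$, then*

$$\sup_{h\in\mathcal H}|\mathbb Z_n(h)-\mathbb X^{(n)}(Vh_0)|\to_p0. \tag{4.5}$$

Taking $\mathcal H=\{1,w_1,\dots,w_s\}$ yields the limit law of the normalizing constants, which in the earlier proofs is an ingredient.

**COROLLARY 4.1. (CLT FOR $\mathbb W_n$).** *If $M^*$ is connected and $G(r)<\infty$, then $\sqrt n(\mathbb W_n-W)=\mathbb X_n(V(w-W))+o_p(1)$, and this vector is asymptotically normal.*

**REMARK 4.1.** Statements (4.4) and (4.5) are the conclusions of theorem 4.2 of Gill and Wellner (1986). Their assumption $G(w_i^2)<\infty$ is not needed. The covariance (4.4) is the one in their convolution theorem, which we do not reprove.

They state the coupling hypothesis on $\mathcal F$, but their limit process involves $\mathbb X(r\tilde w)$, so the coupling is understood to cover $\mathcal F'$. This is no restriction. Given a coupling on $\mathcal F$, the pairs $(\mathbb X^{(n)},\mathbb X_n(r\tilde w))$ converge in law in a separable Banach space, by the proof of (ii). Skorokhod's representation, transferred to the given space with an auxiliary uniform variable, provides versions of the limit within $o_p(1)$ of these pairs.

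To replace $\hat a$ by $\lambda$ in (3.3) we need a standard kind of multiplier bound, which makes no reference to the estimator.

**LEMMA 4.1.** *Let $\mathcal F$ be any class with an envelope $f_e\in L_2(F)$ and with $\|\mathbb X_n\|_{\mathcal F}=O_p(1)$. There is a constant $C$ such that*

$$E\sup_{f\in\mathcal F}|\mathbb X_n(gf)|\le C\qquad\text{for all }n\text{ and all }g:\mathbf X\to[0,1]. \tag{4.6}$$

Its proof uses the following three inequalities. Here $\|\cdot\|$ is a supremum norm and the $\epsilon_j$ are independent symmetric signs, independent of everything else.

- *Efron-Stein* (Boucheron, Lugosi, and Massart (2013), theorem 3.1). If $T$ is a square integrable function of independent variables, and $T_j$ results from replacing the $j$th variable by an independent copy, then $\operatorname{Var}T\le\frac12\sum_jE(T-T_j)^2$.
- *Symmetrization* (van der Vaart and Wellner (1996), lemma 2.3.6). For independent mean zero processes $Z_j$ and nonrandom functions $\mu_j$,
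$$\tfrac12E\Big\|\sum\epsilon_jZ_j\Big\|\le E\Big\|\sum Z_j\Big\|\le2E\Big\|\sum\epsilon_j(Z_j-\mu_j)\Big\|.$$
- *Contraction* (ibid., proposition A.1.10). For arbitrary processes $Z_j$ and random variables $0\le\gamma_j\le1$, we have $E\|\sum\epsilon_j\gamma_jZ_j\|\le E\|\sum\epsilon_jZ_j\|$.

PROOF OF LEMMA 4.1. Let $T\equiv\|\mathbb X_n\|_{\mathcal F}$ and $Y_j\equiv f_e(X_j)+F_{I_j}(f_e)$. Then $T\le n^{-1/2}\sum_jY_j$. Replacing $(X_j,I_j)$ by an independent copy changes $T$ by at most $n^{-1/2}(Y_j+Y_j')$, where $Y_j'$ is the corresponding copy of $Y_j$. (If $T$ is not measurable, use its measurable cover. This obeys the same bounds almost surely, since covers commute with coordinate projections.)

The Efron-Stein inequality gives $\operatorname{Var}T\le8\max_iF_i(f_e^2)$. Thus $T$ and $T-ET$ are both $O_p(1)$, and so $\sup_nET<\infty$.

Conditionally on the labels, apply symmetrization, contraction, and symmetrization again:

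$$\begin{aligned}
E\sup_f|\mathbb X_n(gf)|&\le2E\sup_f\Big|\frac1{\sqrt n}\sum_j\epsilon_jg(X_j)f(X_j)\Big|
\le2E\sup_f\Big|\frac1{\sqrt n}\sum_j\epsilon_jf(X_j)\Big|\\
&\le4ET+2E\sup_f\Big|\frac1{\sqrt n}\sum_j\epsilon_jF_{I_j}(f)\Big|
\le4ET+2\sum_iF_i(f_e).
\end{aligned}$$

The last step uses $E|\sum_{j:I_j=i}\epsilon_j|\le\sqrt n$. □

PROOF OF THEOREM 4.1. The envelope $rh_e$ of $\mathcal F$ lies in $L_2(F)$, and hence $G(h_e)=F(rh_e)<\infty$. The functions $r\tilde w_i$ are bounded, so in proving (i) we may adjoin $\tilde w_1,\dots,\tilde w_s$ to $\mathcal H$ without disturbing the hypotheses.

By proposition 2.1 and theorem 3.1, with probability tending to one we have, for all $h\in\mathcal H$,

$$\begin{aligned}
\mathbb Z_n(h)-\mathbb X_n(Vh_0)={}&\mathbb X_n\Big((r_{\hat a}-r)\{h-G(h)+\tilde w^Tc_{\hat a}(h_0)\}\Big)\\
&+\mathbb X_n(r\tilde w)^T\{c_{\hat a}(h_0)-c(h_0)\}.
\end{aligned}\tag{a}$$

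As $a\to\lambda$, $r_a\tilde w\to r\tilde w$ uniformly on $\mathbf X$, so $M_a\to M$ and $M_a^-\to M^-$. Since $G(|h_0|)\le2G(h_e)$, the vectors $c(h_0)$ are bounded and $c_a(h_0)\to c(h_0)$, uniformly in $h$. The second term in (a) is therefore uniformly $o_p(1)$. Because $\mathcal H$ contains $1$ and the $\tilde w_i$, the first term is uniformly bounded by $O_p(1)\Delta_n$, where

$$\Delta_n\equiv\sup_{h\in\mathcal H}|\mathbb X_n((r_{\hat a}-r)h)|.$$

Put $\delta_i\equiv1-\hat a_i/\lambda_i$ and fix $0<\eta<1/s$. The event $\max_i|\delta_i|\le\eta$ has probability tending to one. On it, (1.4) gives

$$\frac{r_{\hat a}}{r}-1=\frac1{1-\delta^Tp}-1=\sum_{m\ge1}(\delta^Tp)^m,$$

and the series converges uniformly on $\mathbf X$. Multiplying out the powers,

$$\Delta_n\le\sum_{m\ge1}\eta^m\sum_{i_1,\dots,i_m}\ \sup_{f\in\mathcal F}|\mathbb X_n(p_{i_1}\cdots p_{i_m}f)|. \tag{b}$$

By lemma 4.1 the right side has expectation at most $Cs\eta/(1-s\eta)$. Since $\eta$ may be arbitrarily small, Markov's inequality gives $\Delta_n\to_p0$. This proves (i).

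The hypotheses of (ii) and (iii) each imply that of (i). The formula

$$(Lx)(h)\equiv x(rh)-G(h)\,x(r)+x(r\tilde w)^Tc(h_0) \tag{c}$$

defines a bounded linear map $L:\ell^\infty(\mathcal F')\to\ell^\infty(\mathcal H)$, and $(L\mathbb X_n)(h)=\mathbb X_n(Vh_0)$. The Gaussian processes in (ii) and (iii) are likewise $L\mathbb X$ and $L\mathbb X^{(n)}$. Hence (iii) follows from (4.3).

In (ii), weak convergence extends from $\mathcal F$ to $\mathcal F'$: the finite dimensional laws converge, and finitely many extra coordinates preserve asymptotic tightness. By (4.3) and the continuous mapping theorem, $\mathbb Z_n\Rightarrow L\mathbb X$. Finally, (4.2) and lemma 3.1 give

$$\operatorname{Cov}(\mathbb Z(h),\mathbb Z(k))=G(Vk_0\cdot UVh_0)=G(h_0Vk_0).\qquad\square$$

**REMARK 4.2.** A bound like (4.6) is also called for in the original proof. Gill and Wellner (1986), in the display leading to their (i), take the factor $\|r_{\lambda_n}/r-1\|_\infty$ outside the empirical process. For a signed measure this is not valid path by path, and lemma 4.1 supplies a substitute in expectation.

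## 5. Examples.

**EXAMPLE 5.1.** (Length biased sampling). Take $\mathbf X=[0,\infty)$, $w_1=1$, $w_2(x)=x$, and $\mu\equiv G(w_2)\in(0,\infty)$. Then $\hat a=(\lambda_{n1},\ \lambda_{n2}\,\mu/\mathbb W_{n2})$. With $K_a\equiv G(r_a\tilde w_2)$, the relation $M_aa=0$ shows that the leading entry of $M_a$ is $a_2K_a/a_1$. For $G$-integrable $h$, theorem 3.1 becomes

$$\mathbb G_n(h)-G(h)=(\mathbb F_n-F_n)(r_{\hat a}h_0)+\frac{\hat a_1\,G(r_{\hat a}h_0)}{\hat a_2K_{\hat a}}\,(\mathbb F_n-F_n)(r_{\hat a}).$$

The covariance (4.4) reduces to

$$G(rh_0k_0)+\frac{\lambda_1}{\lambda_2K}\,G(rh_0)G(rk_0),$$

as in example 5.1 of Gill and Wellner (1986).

**EXAMPLE 5.2.** (Enriched stratified sampling). Let $D_1,\dots,D_{s-1}$ partition $\mathbf X$ into sets of positive probability. Take $w_i=1_{D_i}$ for $i<s$ and $w_s=1$, so that $\hat a_s=\lambda_{ns}$. For $f=1_{D_k}$ only the last term of the sum in (3.4) survives, and $U_af=a_s\{f-G(f)\}$. Likewise only sample $s$ contributes to $(\mathbb F_n-F_n)(f)$. Thus (3.5) gives

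$$\mathbb G_n(D_k)=\mathbb F_{ns}(D_k),$$

where $\mathbb F_{ns}$ is the empirical measure of the unbiased sample. This accounts, at each finite $n$, for the multinomial limit in example 5.5 of Gill and Wellner (1986).
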